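# A Short Convergence Proof for a Distributed Algorithm for Aggregative Games on Directed Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This note concerns aggregative games whose players estimate the sum of their decisions over a fixed, strongly connected directed network. Arefizadeh and Nedić proposed a projected gradient method with diminishing stepsizes for this setting. Their main theorem states that it converges to the Nash equilibrium of a strictly monotone game with compact convex strategy sets and continuously differentiable costs. We give a short, self-contained proof of that theorem. The key observation is that each agent's estimate is exactly a sum of weighted averages of past decisions. The proof needs no mixing rate, no summability of errors, and no supermartingale-type lemma. It also dispenses with the Lipschitz assumption, and requires only that the stepsizes be positive, tend to zero, and have a divergent sum.**

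*Index Terms*— **aggregative games; Nash equilibrium seeking; directed graphs; absorbing Markov chains**

## I. Introduction

A game is aggregative when each player's cost depends on the other players only through the sum of all decisions. If no coordinator announces this sum, the players must estimate it from their neighbors' messages while the decisions keep changing. A convergence proof then has to show that the estimates become accurate, and that the remaining errors do not keep the players away from equilibrium.

The work in [1] combines projected gradient steps with dynamic tracking of the aggregate, using doubly stochastic weights on undirected graphs. The paper [2] allows coupling constraints and analyzes its method as an inexact fixed-point iteration. For directed graphs, [3] estimates the aggregate by an asynchronous push-sum protocol. Arefizadeh and Nedić [4] instead run one copy of the tracking recursion for each agent, with column stochastic weights inspired by [5].

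The convergence proof in [4] follows the scheme of [1], and it is the only proof for this method that we know. It imports a geometric bound on matrix powers from [5] and a gradient bound from [1], proves a conservation identity, and bounds the tracking error by a convolution with the stepsizes. A summability lemma, Lipschitz continuity, and a deterministic supermartingale lemma then lead to convergence.

We replace this chain by one identity, which expresses an agent's estimate through averages of delayed decisions. Averaging keeps the gradients bounded, so the decisions move more and more slowly, and the delays cease to matter. The gradient error therefore tends to zero. For a continuous, strictly monotone mapping on a compact convex set, this suffices. We obtain Theorem 1 of [4] in full, without using its Lipschitz assumption or the monotonicity and square summability of its stepsizes.

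Several ingredients are known. The identity comes from unrolling the tracking recursion, as in [1] and [4], and then summing by parts. Its coefficients are first-passage probabilities, and we show that they sum to one by the classical minimum principle for harmonic functions [6]. Our last step shows that the iterates enter a small ball and then cannot leave a slightly larger one. This argument is familiar from subgradient methods [7] and from learning in variationally stable games [8], including learning with delayed feedback [9]. For distributed optimization, square summability was removed in [10]. The contribution here is the delay representation for the method of [4] and the short proof that it permits.

Organization of the paper: Section II describes the game. Section III recalls the method and proves its convergence. Section IV contains closing comments.

## II. Formulations and Notations

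Let $\mathcal N=\{1,\dots,N\}$ be the set of players. Player $i$ chooses $x_i$ in a nonempty set $K_i\subset\mathbb R^n$ to minimize $f_i(x_i,\bar x)$. We write

$$x=(x_1,\dots,x_N),\qquad \bar x=\sum_{i=1}^N x_i,\qquad K=\prod_{i=1}^N K_i,\qquad \bar K=\sum_{i=1}^N K_i .$$

Norms are Euclidean, and $\Pi_C$ is the projection onto a closed convex set $C$. The assumptions are numbered as in [4].

**Assumption 1.** *Every $K_i$ is compact and convex, and $f_i$ is continuously differentiable on an open set $U_i\supset K_i\times\bar K$. For fixed feasible decisions of the other players, $x_i\mapsto f_i(x_i,\bar x)$ is convex on $K_i$.*

The gradient of player $i$'s cost with respect to its own decision is $F_i(x_i,\bar x)$, where $F_i=\nabla_1f_i+\nabla_2f_i$ is continuous on $U_i$. Define

$$\phi(x)=\big(F_1(x_1,\bar x),\dots,F_N(x_N,\bar x)\big),\qquad x\in K. \tag{1}$$

By convexity, the Nash equilibria are the solutions of the variational inequality $VI(K,\phi)$, that is, the points $x^*\in K$ such that

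$$\phi(x^*)^T(x-x^*)\ge 0\qquad \forall x\in K. \tag{2}$$

**Assumption 2.** *For all distinct $x,x'\in K$, we have $(\phi(x)-\phi(x'))^T(x-x')>0$.*

The following fact is standard. In the language of [8], inequality (3) says that $x^*$ is globally variationally stable.

**Proposition 1.** *Under Assumptions 1 and 2, $VI(K,\phi)$ has exactly one solution $x^*$, and*

$$\psi(x):=\phi(x)^T(x-x^*)>0\qquad \forall x\in K\setminus\{x^*\}. \tag{3}$$

*Proof.* By Brouwer's theorem, the continuous self-map $x\mapsto\Pi_K[x-\phi(x)]$ of the compact convex set $K$ has a fixed point $x^*$. The optimality condition for this projection is (2). Assumption 2 and (2) give (3). Any solution $x$ satisfies $\psi(x)\le0$, and hence equals $x^*$. □

The next assumption of [4] is recorded only for comparison.

**Assumption 3.** *Each $F_i(x_i,\cdot)$ is Lipschitz continuous on $\bar K$, with a constant independent of $x_i\in K_i$.*

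## III. The Method and its Convergence

The agents communicate over a fixed directed graph $G=(\mathcal N,E)$, where $(l,i)\in E$ means that $l$ can send to $i$.

**Assumption 4.** *$G$ contains a directed path from every agent to every other agent.*

Each agent $j$ is associated with a nonnegative $N\times N$ matrix $W_j$, which routes information toward $j$.

**Assumption 5.** *For each $j\in\mathcal N$:*

(i) *if $l\neq j$ and $i\ne l$, then $[W_j]_{i,l}>0$ exactly when $(l,i)\in E$;*

(ii) *$[W_j]_{j,j}=1$, and the other entries of column $j$ are zero;*

(iii) *every column of $W_j$ sums to one.*

Agent $i$ stores a decision $x_i^k$ and a vector $v_j^{i,k}$ for each $j\in\mathcal N$. Starting from any $x_i^0\in K_i$ and $v_j^{i,0}=x_i^0$, the method of [4, (9)–(11)] computes, for all $i,j\in\mathcal N$ and $k\ge0$,

$$\hat v_j^{i,k}=\sum_{l=1}^N [W_j]_{i,l}\,v_j^{l,k}, \tag{4}$$

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_kF_i(x_i^k,\hat v_i^{i,k})\big], \tag{5}$$

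$$v_j^{i,k+1}=\hat v_j^{i,k}+x_i^{k+1}-x_i^k. \tag{6}$$

The stepsize rule in [4] is the following.

**Assumption 6.** *The stepsizes are positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

We use only its consequence

$$\alpha_k>0,\qquad \alpha_k\to0,\qquad \sum_{k=0}^\infty\alpha_k=\infty. \tag{7}$$

Write $u_i^k=\hat v_i^{i,k}$ for agent $i$'s estimate of $\bar x^k$, and put $g_i^k=F_i(x_i^k,u_i^k)$ and $g^k=(g_1^k,\dots,g_N^k)$. Then (5) reads

$$x^{k+1}=\Pi_K[x^k-\alpha_kg^k]. \tag{8}$$

The estimates need not lie in $\bar K$. For example, on a directed 3-cycle with every $K_i=[3,4]$, we have $u_i^0\le8$ while $\bar K=[9,12]$. Thus (5) presupposes that $F_i$ has a value wherever it is evaluated. We allow $F_i$ to take *arbitrary* values in $\mathbb R^n$ outside $U_i$, so the results cover every run for which (5) is defined.

The first lemma gives the delay representation. Throughout, we set $x^s=0$ for $s<0$.

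**Lemma 1.** *Suppose that Assumptions 4 and 5 are satisfied, and fix $i\in\mathcal N$. There are numbers $p_l(t)\ge0$, with $\sum_{t=0}^\infty p_l(t)=1$ for each $l\in\mathcal N$, such that*

$$u_i^k=\sum_{l=1}^N\sum_{t=0}^\infty p_l(t)\,x_l^{k-t}\qquad\forall k\ge0. \tag{9}$$

*Proof.* Let $W=W_i$. Put $a_l(-1)=0$ and, for $t\ge0$,

$$a_l(t)=[W^{t+1}]_{i,l},\qquad p_l(t)=a_l(t)-a_l(t-1).$$

Induction on $k$ in (4) and (6) gives $v_i^{m,k}=\sum_l\sum_{t=0}^k[W^t]_{m,l}(x_l^{k-t}-x_l^{k-t-1})$ for all $m\in\mathcal N$. Applying (4) once more and collecting terms, we get (9):

$$u_i^k=\sum_{l=1}^N\sum_{t=0}^k a_l(t)\big(x_l^{k-t}-x_l^{k-t-1}\big)=\sum_{l=1}^N\sum_{t=0}^k p_l(t)\,x_l^{k-t}.$$

Since $W$ is nonnegative, $a_l(t+1)\ge W_{i,i}\,a_l(t)=a_l(t)$, so all $p_l(t)$ are nonnegative. Since the powers of $W$ are column stochastic, $a_l(t)$ increases to a limit $h_l=\sum_tp_l(t)\le1$, and $h_i=1$. Passing to the limit in $W^{t+1}=W^tW$ gives

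$$h_l=\sum_{m=1}^N h_m\,W_{m,l}.$$

For $l\ne i$, the right side is an average that gives positive weight to every out-neighbor of $l$. Hence, if $l\neq i$ minimizes $h$, so do its out-neighbors. Following a directed path from a minimizer to $i$, we find $\min_lh_l=h_i=1$. □

For intuition, consider a random walk that moves from $l$ to $m$ with probability $W_{m,l}$. For $l\ne i$, the number $p_l(t)$ is the probability that the walk started at $l$ first reaches $i$ at step $t+1$.

The second lemma shows that the delays become harmless as the stepsizes vanish.

**Lemma 2.** *Suppose that Assumptions 1, 4, and 5 are satisfied and that $0<\alpha_k\to0$. Then $\{g^k\}$ is bounded, and*

$$x^{k+1}-x^k\to0,\qquad u_i^k-\bar x^k\to0\ \ \forall i\in\mathcal N,\qquad g^k-\phi(x^k)\to0 .$$

*Proof.* Fix $i$. Choose $r>0$ so small that the compact set $D_i=K_i\times\{u:\operatorname{dist}(u,\bar K)\le r\}$ lies in $U_i$. On $D_i$, the mapping $F_i$ is bounded and uniformly continuous.

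In (9), replace the zero vectors $x_l^{k-t}$, $t>k$, by $x_l^0$. The $l$th inner sum becomes a convex combination of $x_l^0,\dots,x_l^k\in K_l$, so the total becomes a point of $\bar K$. Therefore

$$\operatorname{dist}(u_i^k,\bar K)\le\sum_{l=1}^N\|x_l^0\|\sum_{t>k}p_l(t)\to0. \tag{10}$$

Thus $(x_i^k,u_i^k)\in D_i$ for all but finitely many $k$, and $\{g_i^k\}$ is bounded. This holds for every $i$, so (8) and the nonexpansiveness of the projection give

$$\|x^{k+1}-x^k\|\le\alpha_k\|g^k\|\to0.$$

It follows that $x^{k-t}-x^k\to0$ for each fixed $t$. These differences are bounded uniformly in $k$ and $t$, because $K$ is compact. By Lemma 1 and dominated convergence for series,

$$u_i^k-\bar x^k=\sum_{l=1}^N\sum_{t=0}^\infty p_l(t)\big(x_l^{k-t}-x_l^k\big)\to0 .$$

Uniform continuity on $D_i$ now gives $g_i^k-F_i(x_i^k,\bar x^k)\to0$. □

We can now prove the convergence theorem.

**Theorem 1.** *Suppose that Assumptions 1, 2, 4, and 5 are satisfied and that the stepsizes obey (7). Then the iterates $x^k$ of (4)–(6) converge to the unique solution $x^*$ of $VI(K,\phi)$, and $u_i^k\to\bar x^*$ for every $i$. In particular, this holds under Assumptions 1–6, which gives Theorem 1 of [4].*

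*Proof.* Let $d_k=\|x^k-x^*\|$. By (8) and nonexpansiveness,

$$d_{k+1}^2\le\|x^k-x^*-\alpha_kg^k\|^2=d_k^2-\alpha_k\big(2\psi(x^k)-e_k\big), \tag{11}$$

where

$$e_k=\alpha_k\|g^k\|^2-2\big(g^k-\phi(x^k)\big)^T(x^k-x^*).$$

Lemma 2 and the boundedness of $K$ show that $e_k\to0$.

Fix $\varepsilon>0$. By (3), continuity, and compactness, there is $\delta>0$ such that $\psi(x)\ge\delta$ whenever $x\in K$ and $\|x-x^*\|\ge\varepsilon$. Choose $k_0$ so that $e_k\le\delta$ and $\|x^{k+1}-x^k\|\le\varepsilon$ for all $k\ge k_0$. For these $k$:

(a) if $d_k\ge\varepsilon$, then $d_{k+1}^2\le d_k^2-\delta\alpha_k$, by (11);

(b) if $d_k<\varepsilon$, then $d_{k+1}<2\varepsilon$, by the triangle inequality.

Since $\sum_k\alpha_k=\infty$, case (a) cannot occur for all $k\ge k_0$. Hence $d_{k_1}<\varepsilon$ for some $k_1\ge k_0$. In either case, $d_k<2\varepsilon$ implies $d_{k+1}<2\varepsilon$, so $d_k<2\varepsilon$ for all $k\ge k_1$. As $\varepsilon$ was arbitrary, $x^k\to x^*$. Lemma 2 then gives $u_i^k\to\bar x^*$. □

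**Remark.** *The proof in [4] applies the Lipschitz bound at $u_i^k$, although Assumption 3 provides it only on $\bar K$. Relation (10) removes the need for such a bound. One could instead read [4] as extending each $F_i(x_i,\cdot)$ from $\bar K$ to an $L$-Lipschitz mapping on $\mathbb R^n$, possibly different from the gradient outside $\bar K$. Our proof covers that reading too. In Lemma 2, the two uses of $D_i$ are then replaced by*

$$\|g_i^k\|\le\max_{K_i\times\bar K}\|F_i\|+L\operatorname{dist}(u_i^k,\bar K),\qquad \|g_i^k-F_i(x_i^k,\bar x^k)\|\le L\|u_i^k-\bar x^k\|.$$

## IV. Conclusions and Future Work

On a fixed, strongly connected digraph, the method of [4] is projected gradient play with averaged delays. For strictly monotone games with continuously differentiable costs and compact convex strategy sets, this description gives an elementary convergence proof for all positive, vanishing, nonsummable stepsizes. Like Theorem 1 of [4], our result is qualitative, and the proof bypasses the explicit tracking bound in Lemma 4 of that paper. A natural next step is to use (9) to express convergence rates for strongly monotone games through the mean first-passage times of the network.

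## References

[1] Koshal J, Nedić A, Shanbhag U.V. Distributed algorithms for aggregative games on graphs. Operations Research, 64 (3) 680–704, 2016.

[2] Belgioioso G, Nedić A, Grammatico S. Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks. IEEE Transactions on Automatic Control, 66 (5) 2061–2075, 2021.

[3] Zhu R, Zhang J, You K, Başar T. Asynchronous networked aggregative games. arXiv:2101.08973, 2021.

[4] Arefizadeh S, Nedić A. A distributed algorithm for aggregative games on directed communication graphs. In Proceedings of the 61st IEEE Conference on Decision and Control (CDC), 2022. DOI: 10.1109/CDC51059.2022.9992746.

[5] Arefizadeh S, Eksin C. Distributed fictitious play in potential games with time varying communication networks. In Proceedings of the 53rd Asilomar Conference on Signals, Systems, and Computers, 2019, pp. 1755–1759.

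[6] Doyle P.G, Snell J.L. Random Walks and Electric Networks. Mathematical Association of America, 1984.

[7] Shor N.Z. Minimization Methods for Non-Differentiable Functions. Springer, 1985.

[8] Mertikopoulos P, Zhou Z. Learning in games with continuous action sets and unknown payoff functions. Mathematical Programming, 173, 465–507, 2019.

[9] Zhou Z, Mertikopoulos P, Bambos N, Glynn P.W, Tomlin C. Countering feedback delays in multi-agent learning. In Advances in Neural Information Processing Systems 30, 2017, pp. 6171–6181.

[10] Wang P, Lin P, Ren W, Song Y. Distributed subgradient-based multiagent optimization with more general step sizes. IEEE Transactions on Automatic Control, 63 (7), 2018. DOI: 10.1109/TAC.2017.2763782.
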